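# Exponential Instability of Inverse Quadratic Eigenvalue Problems for Structures with Few Dampers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse quadratic eigenvalue problem (IQEP) updates a symmetric model of order $n$ so that it has $k\le n$ measured eigenpairs and positive semidefinite mass and stiffness matrices. We ask how accurate the measured eigenvectors must be, assuming distinct nonzero eigenvalues. For a classically damped structure with $r$ added dampers, under a counting condition on its frequencies, the distance from the exact data to unsolvable data is exponentially small in $k/r$. For the $n$-mode model of a rod with a dashpot, with $k/n\to\xi\in(0,1]$, we find the exact rate $a(\xi)$ in closed form. Start from the exact model. Eigenvector errors of size $e^{-bk}$ with $b>a(\xi)$ produce an exponentially small update. For $0<b<a(\xi)$, white noise of that size changes the mass matrix by a fixed fraction of its norm, with high probability.

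## Outline

- Introduction
- Main Problem
- Our Approach
- Main Results
- Numerical Values

## 1. Introduction

Suppose that a real symmetric pencil $Q(\lambda)=\lambda^2M+\lambda C+K$ has the eigendata $(\Lambda,X)\in\mathbb R^{k\times k}\times\mathbb R^{n\times k}$:
$$MX\Lambda^2+CX\Lambda+KX=0. \tag{1}$$
If $X$ is replaced by a measurement $\tilde X$, how far must the pencil move to restore (1)?

When $X$ has full column rank, a congruence gives a first answer. The matrix
$$T=I+(\tilde X-X)X^+ \tag{2}$$
maps $X$ to $\tilde X$, so $T^{-T}QT^{-1}$ fits the measurement. For small errors, its relative distance from $Q$ is $O(\|\tilde X-X\|/\sigma_k(X))$, where $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values.

Each complex mode contributes two columns to $X$, its real and imaginary parts. We show that with few dampers these columns can be dependent up to exponentially small errors, and that no better choice of symmetric pencil avoids the consequences.

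**Earlier work.**

- Chu, Kuo and Lin [8] showed that (1) is solvable with $M\succ0$ and $K\succeq0$ when $X$ has full column rank. Bai, Chu and Sun [3] proved that strict feasibility is then equivalent to $\det\Lambda\ne0$, and gave a dual Newton method for the nearest solution. These results do not measure the margin of solvability.
- For generic data with $k>n$, Cai, Kuo, Lin and Xu [7] found when only singular pencils remain. Theorem 1(b) transplants their dimension count to $k\le n$.
- Relations between the real and imaginary parts of complex modes, and the effect of noise on identification, are studied in [1, 4, 9]. Gnazzo and Robol [10] give formulas and upper bounds for the symmetric backward error of several eigenpairs. Theorem 2 is a lower bound for this error.
- The proof of Theorem 3 adapts the displacement argument of Beckermann and Townsend [6]. For the sharp rate we use constrained equilibrium measures, following Rakhmanov [11] and Beckermann and Gryson [5]. We solve the required equilibrium problem directly.

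To our knowledge, neither the exponential instability of the IQEP nor its rate has been established before.

## 2. Main Problem

Throughout, $k\le n$ and $\Lambda$ has $k$ distinct nonzero eigenvalues. It is block diagonal, with real $1\times1$ blocks and blocks
$$\begin{bmatrix}\operatorname{Re}\lambda&\operatorname{Im}\lambda\\-\operatorname{Im}\lambda&\operatorname{Re}\lambda\end{bmatrix}.$$
Such a block corresponds to columns $\operatorname{Re}x,\operatorname{Im}x$ of $X$. For matrices, $\|\cdot\|$ is the spectral norm. We put $\rho=\|\Lambda\|$ and write $\mathcal S^n$ for the real symmetric matrices of order $n$.

Identify a pencil with its triple of coefficients. For fixed weights $c_1,c_2>0$, let
$$\|Q\|^2=c_1\|M\|_F^2+c_2\|C\|_F^2+\|K\|_F^2,$$
$$\mathcal F(X)=\{(M,C,K)\in(\mathcal S^n)^3:\ M\succeq0,\ K\succeq0,\ (1)\text{ holds}\}.$$
Given an analytic model $Q_a$ and measured eigenvectors $\tilde X$, the IQEP of [3] is
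$$\min\ \tfrac12\|\tilde Q-Q_a\|^2\quad\text{s.t.}\quad\tilde Q\in\mathcal F(\tilde X).$$
Its solution $\hat Q=(\hat M,\hat C,\hat K)$ is a projection onto a closed convex cone, so $\|\hat Q\|\le\|Q_a\|$.

From now on $Q=(M,C,K)$ is the true structure, with $M,K\succ0$, and $(\Lambda,X)$ are exact eigendata of $Q$. Only the eigenvectors are perturbed.

- How large is the **solvability margin**
$$\tau=\inf\{\|\tilde X-X\|:\ \mathcal F(\tilde X)\text{ contains no triple with positive definite mass}\}\,?$$
- If the analytic model is already correct, $Q_a=Q$, at which noise levels does the IQEP return a model close to $Q$?

## 3. Our Approach

We reduce both questions to the small singular values of $X$. Let $V$ be the block diagonal unitary matrix with blocks $1$ and $\frac1{\sqrt2}\begin{bmatrix}1&1\\ i&-i\end{bmatrix}$, so that $V^{-1}\Lambda V$ is diagonal. Put
$$\mathcal S_\Lambda=\{\Gamma\in\mathcal S^k:\ \Gamma\Lambda=\Lambda^T\Gamma\}.$$
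For $\Gamma\in\mathcal S_\Lambda$, the matrix $V^T\Gamma V$ commutes with $V^{-1}\Lambda V$ and is therefore diagonal. Hence $\dim\mathcal S_\Lambda\le k$.

The following lemma is the classical orthogonality relation between modes.

**Lemma 1.** For any symmetric triple and any $X$ satisfying (1), the matrix
$$\Gamma=X^TCX+X^TMX\Lambda+\Lambda^TX^TMX \tag{3}$$
belongs to $\mathcal S_\Lambda$, and
$$\Gamma\Lambda=\Lambda^TX^TMX\Lambda-X^TKX. \tag{4}$$
Each nonreal conjugate pair of eigenpairs contributes the singular value $\frac12|x^TQ'(\lambda)x|$ of $\Gamma$ twice.

*Proof.* Multiplying (1) by $X^T$ gives (4), whose right side is symmetric. The singular values of $\Gamma$ are the moduli of the diagonal entries of $V^T\Gamma V$. The relevant columns of $XV$ are $x/\sqrt2$ and $\bar x/\sqrt2$. ∎

**Theorem 1.**

(a) We have $\tau\ge\sigma_k(X)$. If $Q_a=Q$, $\sigma_k(X)>0$ and $\|\tilde X-X\|\le\eta\,\sigma_k(X)$ with $\eta\le\frac12$, then $\|\hat Q-Q\|\le6\eta\|Q\|$.

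(b) Let $2m\le k\le m(m+1)/2$ and $\varepsilon>\sigma_{k-m+1}(X)$. There is $\tilde X$ with $\|\tilde X-X\|<\varepsilon$ such that every $(\tilde M,\tilde C,\tilde K)\in\mathcal F(\tilde X)$ satisfies
$$\dim\ker\tilde M\ge m,\qquad\dim\ker\tilde K\ge m.$$
In particular, $\tau\le\sigma_{k-m+1}(X)$.

*Proof.* (a) If $\|\tilde X-X\|<\sigma_k(X)$, then $T$ in (2) is invertible, and $T^{-T}QT^{-1}\in\mathcal F(\tilde X)$ has positive definite mass. If $\|T-I\|\le\eta\le\frac12$, then $\|T^{-1}\|\le2$ and $\|T^{-1}-I\|\le2\eta$. This feasible point is therefore within $6\eta\|Q\|$ of $Q$.

(b) This part does not use (1) for $X$. After an arbitrarily small perturbation we may thus assume that $X$ has full column rank. For $Z\in\mathbb R^{k\times m}$, let $z_j^T$ be the rows of $V^{-1}Z$. Consider two conditions:

1. The $k$ matrices $z_jz_j^T$ are linearly independent over $\mathbb C$.
2. $\operatorname{rank}[Z,\ \Lambda Z]=2m$.

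The first holds for some complex $Z$, because the matrices $zz^T$ span a space of dimension $m(m+1)/2\ge k$. So does the second: take $z_j^T=(1,\lambda_j^2,\dots,\lambda_j^{2m-2})$, where $\lambda_j$ runs over the eigenvalues of $\Lambda$, to obtain a Vandermonde matrix.

A nonzero polynomial cannot vanish on an open set of real matrices. Both conditions therefore hold on a dense open set of real $Z$, and they depend only on the range of $Z$. We can thus choose $Z$ satisfying both, with $Z^TZ=I$ and $\|XZ\|<\varepsilon$.

Put $\tilde X=X(I-ZZ^T)$. Its kernel is the range of $Z$. Take a triple in $\mathcal F(\tilde X)$ and form its matrix $\tilde\Gamma$ by (3). Since $\tilde XZ=0$,
$$0=Z^T\tilde\Gamma Z=\sum_j(V^T\tilde\Gamma V)_{jj}\,z_jz_j^T.$$
The first condition gives $\tilde\Gamma=0$. Now (4) yields
$$(\tilde X\Lambda Z)^T\tilde M(\tilde X\Lambda Z)=0,\qquad(\tilde X\Lambda^{-1}Z)^T\tilde K(\tilde X\Lambda^{-1}Z)=0.$$
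By the second condition, $\tilde X\Lambda Z$ and $\tilde X\Lambda^{-1}Z$ have rank $m$. Semidefiniteness finishes the proof. ∎

**Remark.** Requiring full column rank does not remove the difficulty. Fix any $Q_a$ and let full-rank data tend to this $\tilde X$. The solutions of the IQEP are bounded, and their limit points lie in $\mathcal F(\tilde X)$. Hence the $m$ smallest eigenvalues of both $\hat M$ and $\hat K$ tend to zero.

The perturbation above was specially chosen. We next treat random noise. Let $\Gamma$ be the matrix (3) of the true structure, let $g_m^2$ be the sum of the squares of its $m$ smallest singular values, and put $L=\|C\|_F+\rho\|M\|_F$.

**Theorem 2.** Let $\|X\|=1$, $1\le m\le k$, $\varepsilon>0$ and $\sigma_{k-m+1}(X)\le\varepsilon\le1$. Let $\tilde X=X+\varepsilon E$, where $E$ has independent $N(0,1/n)$ entries. With probability at least $1-2e^{-k/2}$, every symmetric triple with eigendata $(\Lambda,\tilde X)$ satisfies
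$$16\rho\|\tilde M-M\|_F+8\varepsilon\|\tilde C-C\|_F\ \ge\ g_m\sqrt{\frac m{2n}}-3\rho\|M\|\sqrt{\frac kn}-13\varepsilon L. \tag{5}$$

*Proof.* Fix $Z\in\mathbb R^{k\times m}$ with $Z^TZ=I$ and $\|XZ\|\le\varepsilon$, and put $Y=MX\Lambda Z$. By (3),
$$\Gamma Z=X^TY+(X^TC+\Lambda^TX^TM)XZ.$$
Since $\|\Gamma Z\|_F\ge g_m$, we obtain
$$\|Y\|_F\ge g_m-\varepsilon L,\qquad\|Y\|\le\rho\|M\|. \tag{6}$$
Let $P$ be the orthogonal projector of $\mathcal S^m$ onto the orthogonal complement of $Z^T\mathcal S_\Lambda Z$. Its kernel has dimension at most $k$. With $\operatorname{sym}A=(A+A^T)/2$, set
$$S=\|P\operatorname{sym}((EZ)^TY)\|_F.$$

*Upper bound for $S$.* We have $\|E\|\le3$ with probability at least $1-e^{-n/2}$. On this event, $\|\tilde XZ\|\le4\varepsilon$ and $\|\tilde X\|\le4$. For any triple fitting $\tilde X$,
$$\begin{aligned}Z^T(\tilde\Gamma-\Gamma)Z={}&2\varepsilon\operatorname{sym}((EZ)^TY)+2\operatorname{sym}\big((\tilde XZ)^T(\tilde M-M)\tilde X\Lambda Z\big)\\&+2\varepsilon\operatorname{sym}\big((\tilde XZ)^TME\Lambda Z\big)+(\tilde XZ)^T\tilde C\tilde XZ-(XZ)^TCXZ.\end{aligned}$$
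By Lemma 1, $P$ annihilates the left side. Estimating the last four terms and dividing by $2\varepsilon$ gives
$$S\le16\rho\|\tilde M-M\|_F+8\varepsilon\|\tilde C-C\|_F+12\varepsilon L. \tag{7}$$

*Lower bound for $S$.* The entries of $EZ$ are independent $N(0,1/n)$ variables. The map $G\mapsto\operatorname{sym}(G^TY)$ has adjoint $H\mapsto YH$ and norm at most $\|Y\|$. An orthonormal basis $(H_i)$ of $\mathcal S^m$ satisfies $\sum_i H_i^2=\frac{m+1}2I$. Consequently
$$n\,\mathbb ES^2\ge\frac{m+1}2\|Y\|_F^2-k\|Y\|^2.$$
The Gaussian Poincaré inequality gives $\operatorname{Var}S\le\|Y\|^2/n$. Gaussian concentration gives $S\ge\mathbb ES-\|Y\|\sqrt{k/n}$ with probability at least $1-e^{-k/2}$. On that event,
$$\sqrt n\,S\ge\sqrt{m/2}\,\|Y\|_F-3\sqrt k\,\|Y\|.$$
Together with (6) and (7), this proves (5). ∎

The leading term on the right of (5) does not contain $\varepsilon$. The obstruction therefore persists as the measurement improves, all the way down to $\varepsilon=\sigma_{k-m+1}(X)$.

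## 4. Main Results

### Structures with few dampers

In mass-normalized modal coordinates, a classically damped structure with $r\ge1$ added dampers has
$$M=I,\qquad K=\operatorname{diag}(\omega_l^2),\qquad C=\operatorname{diag}(d_l)+B,\qquad\operatorname{rank}B\le r.$$
No bound on $\|B\|$ is assumed. Put $q_l(\lambda)=\lambda^2+d_l\lambda+\omega_l^2$.

**Theorem 3.** Let $\theta>1$, and let $N$ be the number of indices $l$ for which $q_l$ has a root of modulus less than $\theta\rho$. For every integer $t\ge0$,
$$\sigma_{N+rt+1}(X)\le(2t+1)\theta^{-t}\|X\|. \tag{8}$$
Suppose that $N\le(1-2\delta)k$ with $0<\delta<\frac12$, and that $k$ is large enough in terms of $\delta$. Then, with $m=\lfloor\delta k\rfloor$ and $t=\lfloor\delta k/r\rfloor$,
$$\tau\le\sigma_{k-m+1}(X)\le(2t+1)\theta^{-t}\|X\|.$$

The counting condition reflects the fact that each mode has two eigenvalues. For the rod below, $N=(\theta/2+o(1))k$ when $1<\theta<2$, so the condition holds.

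*Proof.* We may assume $t\ge1$. Let $X_l$ be row $l$ of $X$. By (1), $X_lq_l(\Lambda)$ lies in the row space $\mathcal V$ of $BX\Lambda$, and $\dim\mathcal V\le r$.

Suppose that the roots $u,v$ of $q_l$ have modulus at least $\theta\rho$. The real numbers $h_i=\sum_{j=0}^iu^{-j}v^{j-i}$ satisfy $|h_i|\le(i+1)(\theta\rho)^{-i}$ and
$$1=\frac{q_l(\lambda)}{uv}\sum_{i<t}h_i\lambda^i+h_t\lambda^t-\frac{h_{t-1}}{uv}\lambda^{t+1}.$$
Substitute $\Lambda$ and multiply on the left by $X_l$. The first term lies in $\mathcal V+\mathcal V\Lambda+\dots+\mathcal V\Lambda^{t-1}$, which is independent of $l$ and has dimension at most $rt$.

Keep the other $N$ rows unchanged. Then $X$ differs from a matrix of rank at most $N+rt$ by $D_1X\Lambda^t-D_2X\Lambda^{t+1}$. Here $D_1,D_2$ are diagonal, with
$$\|D_1\|\le(t+1)(\theta\rho)^{-t},\qquad\|D_2\|\le t(\theta\rho)^{-t-1}.$$
This proves (8). Under the counting condition $N+rt\le k-m$, and Theorem 1(b) applies for large $k$. ∎

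### The exact rate for a rod

Consider $u_{tt}=u_{ss}$ on $(0,\pi)$, with a fixed end $u(0,t)=0$ and a dashpot $u_s(\pi,t)=-\gamma u_t(\pi,t)$, where $0<\gamma<1$. Its Galerkin model on the first $n$ undamped modes is
$$M=I,\qquad C=\frac{2\gamma}\pi\mathbf 1\mathbf 1^T,\qquad K=\operatorname{diag}(\omega_l^2),\qquad\omega_l=l-\tfrac12. \tag{9}$$
Let $k=2p\le n$. We measure the damped counterparts of $\pm i\omega_1,\dots,\pm i\omega_p$, with the eigenvectors specified in Lemma 2. We multiply $X$ by a scalar so that $\|X\|=1$.

Define $a(1)=\log8$ and, for $0<\xi<1$,
$$a(\xi)=\operatorname{artanh}\frac{\sqrt{8+\xi^2}}3-\frac1\xi\operatorname{artanh}\frac{\xi^3\sqrt{8+\xi^2}}{8-4\xi^2-\xi^4}. \tag{10}$$

**Theorem 4.** For the rod (9), fix $\gamma\in(0,1)$ and let $n\to\infty$ with $k/n\to\xi\in(0,1]$. Then
$$\tau=e^{-(a(\xi)+o(1))k}.$$
Moreover, let $Q_a=Q$ and $\varepsilon=e^{-bk}$, where $b>0$ is fixed.

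(a) If $b>a(\xi)$, then $\|\hat Q-Q\|\le e^{-(b-a(\xi)-o(1))k}$ for every $\tilde X$ with $\|\tilde X-X\|\le3\varepsilon$. This includes the white noise of Theorem 2 with probability at least $1-e^{-n/2}$.

(b) If $b<a(\xi)$, there is $c=c(b,\xi,\gamma)>0$ such that the following hold for large $n$.

- For some $\tilde X$ within $\varepsilon$ of $X$, all feasible mass and stiffness matrices have nullity at least $cn$.
- For white noise $\tilde X=X+\varepsilon E$, with probability at least $1-2e^{-k/2}$, every symmetric triple fitting the data satisfies
$$\|\tilde M-M\|_F+\varepsilon\|\tilde C-C\|_F\ge2c\sqrt n, \tag{11}$$
and the solution of the IQEP satisfies $\|\hat M-M\|_F\ge c\|M\|_F$.

The rate is independent of the strength of the dashpot. The noisy matrix $X+\varepsilon E$ has full column rank almost surely, so the failure in (b) occurs on strictly feasible instances.

The proof uses three lemmas. The first locates the eigenpairs.

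**Lemma 2.** There are $\kappa>0$ and a compact set $\mathcal K\subset\{\operatorname{Re}\zeta<0,\ |\operatorname{Im}\zeta|<\frac14\}$, depending only on $\gamma$, with the following properties. For large $n$ and $1\le j\le n/2$, the rod has an eigenpair
$$\lambda_j=i\omega_j+\zeta_j,\quad\zeta_j\in\mathcal K,\qquad x_j=\Big(\frac{\lambda_j}{\lambda_j^2+\omega_l^2}\Big)_{l=1}^n,$$
with $|x_j^TQ'(\lambda_j)x_j|\ge\kappa j$. The norm of $[\operatorname{Re}x_1,\operatorname{Im}x_1,\dots,\operatorname{Re}x_p,\operatorname{Im}x_p]$ lies in $[\kappa,1/\kappa]$.

*Proof.* Put $x(\lambda)=(\lambda/(\lambda^2+\omega_l^2))_l$ and $\chi(\lambda)=\frac2\pi\mathbf 1^Tx(\lambda)$. Then
$$Q(\lambda)x(\lambda)=\lambda(1+\gamma\chi(\lambda))\mathbf 1.$$
Roots of $\chi=-1/\gamma$ are thus eigenvalues. Differentiating at such a root and multiplying by $x^T$ gives $x^TQ'x=-\frac\pi2\lambda\chi'(\lambda)$.

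The partial fraction expansion of $\tanh$ gives
$$\chi(\lambda)=\tanh\pi\lambda-\frac2\pi\sum_{l>n}\frac\lambda{\lambda^2+\omega_l^2}.$$
The subtracted term has derivative $O(1/n)$ on $|\lambda|\le2n/3$. At $i\omega_j$ it equals $i\varphi_j$ with $0\le\varphi_j\le1$, since $\sum_{l>n}\omega_l^{-2}\le1/n$. Uniformly in $j$ and for bounded $\zeta$, therefore,
$$\chi(i\omega_j+\zeta)=\coth\pi\zeta-i\varphi_j+O(1/n).$$

For $\varphi\in[0,1]$, the number $w=(-1/\gamma+i\varphi)^{-1}$ satisfies $|w|\le\gamma$ and $\operatorname{Re}w<0$. The points $\zeta(\varphi)=\pi^{-1}\operatorname{artanh}w$ form a compact subset of the stated half-strip. They solve $\coth\pi\zeta-i\varphi=-1/\gamma$, and the derivative of $\coth\pi\zeta$ there has modulus at least $\pi(\gamma^{-2}-1)$. Rouché's theorem gives a unique nearby root $\zeta_j=\zeta(\varphi_j)+O(1/n)$, at which $|\chi'|$ is bounded below.

Finally,
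$$2(x_j)_l=\frac1{\zeta_j+i(j-l)}+\frac1{\zeta_j+i(j+l-1)}.$$
For integers $d$ we have $(\zeta_j+id)^{-1}=(i(d+\frac12))^{-1}+O((1+|d|)^{-2})$. Hilbert's inequality and the Schur test give the upper bound on the norm. Both fractions above have negative real part, so $|\operatorname{Re}(x_1)_1|\ge\frac12|\operatorname{Re}\zeta_1^{-1}|$ gives the lower bound. ∎

The second lemma solves the equilibrium problem. Put $\beta=2/\xi\ge2$, so that $n/p\to\beta$.

**Lemma 3.** There are numbers $1<s_-\le s_+<\beta$ and an even density $\nu$ on $[-\beta,\beta]$ with $0\le\nu\le1$ and $\int\nu=4$, such that $\nu=1$ on $[0,s_-)\cup(s_+,\beta]$ and the following holds. The continuous function
$$U(s)=\int_{-\beta}^\beta\nu(u)\log|s-u|\,du-2\int_{-1}^1\log|s-u|\,du$$
decreases on $[0,s_-]$, is constant on $[s_-,s_+]$, and increases on $[s_+,\beta]$. Moreover,
$$U(0)-U(s_-)=2a(\xi).$$

*Proof.* Let $D(u)=u^2-(\beta^2+2)u+2\beta^2+1$. Its discriminant is $\beta^2(\beta^2-4)\ge0$, its vertex lies in $(1,\beta^2)$, and $D(1)=\beta^2$, $D(\beta^2)=1$. Its roots $s_-^2\le s_+^2$ therefore lie in $(1,\beta^2)$.

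In the upper half-plane, take the branch $R(s)=s\sqrt{D(s^2)}\sim s^3$. Expansion shows that
$$R(s)^2-\beta^2=(s^2-1)^2(s^2-\beta^2). \tag{12}$$
Hence
$$W(s)=\log\frac{R(s)+\beta}{R(s)-\beta}$$
has an analytic branch there with $W(s)=O(|s|^{-3})$ at infinity.

Follow its boundary values from $+\infty$ to $0$. By (12), $R-\beta$ has a simple zero at $s=\beta$ and $R+\beta$ has a double zero at $s=1$. With $\psi=-\operatorname{Im}W/\pi$, we obtain:

| interval | $R$ | $\operatorname{Re}W$ | $\psi$ |
|---|---|---|---|
| $(\beta,\infty)$ | $R>\beta$ | positive | $0$ |
| $(s_+,\beta)$ | $0<R<\beta$ | positive | $1$ |
| $(s_-,s_+)$ | $R=iy,\ y>0$ | $0$ | $1-\frac2\pi\arctan\frac y\beta$ |
| $(1,s_-)$ | $-\beta<R<0$ | negative | $1$ |
| $(0,1)$ | $-\beta<R<0$ | negative | $-1$ |

The symmetry $W(-\bar s)=-\overline{W(s)}$ makes $\psi$ even. The function $W$ decays at infinity and has at worst logarithmic singularities on the boundary, so it lies in the Hardy space $H^2$. Thus
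$$W(s)=\int\frac{\psi(u)}{s-u}\,du,$$
and its decay forces $\int\psi=0$. Take $\nu=\psi+2\cdot\mathbb 1_{[-1,1]}$. Then $U'=\operatorname{Re}W$ almost everywhere, and the table proves everything except the last formula.

If $\beta=2$, then $\nu=1$ and $s_\pm=\sqrt3$. Direct integration gives $U(0)=4\log2$ and $U(\sqrt3)=-2\log2$, as required.

If $\beta>2$, integration by parts using (12), with $u=s^2$, gives
$$\frac{U(0)-U(s_-)}2=\int_0^{s_-}\operatorname{artanh}\frac{s\sqrt{D(s^2)}}\beta\,ds=\frac\beta2\,\mathrm{p.v.}\!\int_0^{s_-^2}\Big(\frac2{u-1}+\frac1{u-\beta^2}\Big)\frac{du}{\sqrt{D(u)}}.$$
For $u_0\in\{1,\beta^2\}$ we have
$$\frac d{du}\operatorname{artanh}\frac{\sqrt{D(u_0)D(u)}}{D(u_0)+\frac12D'(u_0)(u-u_0)}=-\frac{\sqrt{D(u_0)}}{(u-u_0)\sqrt{D(u)}}.$$
The preceding expression therefore equals
$$\operatorname{artanh}\frac{2\sqrt{2\beta^2+1}}{3\beta}-\frac\beta2\operatorname{artanh}\frac{2\sqrt{2\beta^2+1}}{\beta^4-2\beta^2-2},$$
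which is (10). ∎

The third lemma shows that a positive proportion of the singular values decay at nearly the extreme rate.

**Lemma 4.** We have $\sigma_k(X)\ge e^{-(a(\xi)+o(1))k}$. For each $b<a(\xi)$ there is $\delta\in(0,\frac12)$ such that, with $m=\lfloor\delta k\rfloor$, we have $\sigma_{k-m+1}(X)<e^{-bk}$ for large $n$.

*Proof.* Let $t_1,\dots,t_k$ be the numbers $-i\lambda_j$, $j\le p$, and their conjugates, ordered by real part. Put $\mu_j=t_j^2$. By Lemma 2, the singular values of $X$ agree, up to factors polynomial in $k$, with those of the $n\times k$ Cauchy matrix
$$A_{lj}=\frac1{\omega_l^2-\mu_j}.$$
Note that $Az$ lists the values at the points $\omega_l^2$ of the rational function $\sum_jz_j/(\mu-\mu_j)$.

*Step 1: choice of nodes.* We choose $\mathcal I\subset\{1,\dots,n\}$ as follows. Include every $l$ with $l/p\notin[s_-,s_+]$. Among the other indices, include those at which $\lfloor p\int_0^{l/p}\nu\rfloor$ increases. This selects $k+o(p)$ indices. Make $|\mathcal I|=k$ by adding missing indices or by deleting indices just below $s_-p$.

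The points $\omega_l/p$, $l\in\mathcal I$, with weights $1/p$, converge weakly to the density $\nu$ on $[0,\beta]$. Every $l\notin\mathcal I$ has $l/p\in[s_--o(1),s_+]$. Define
$$\Phi(\mu)=\frac{\prod_{l\in\mathcal I}(\mu-\omega_l^2)}{\prod_{j=1}^k(\mu-\mu_j)}.$$
Let $\Phi^\circ(\mu)$ denote this product with any vanishing factor of the numerator or denominator omitted.

*Step 2: size of the product.* Uniformly for $t\in\{\omega_1,\dots,\omega_n,t_1,\dots,t_k\}$,
$$\log|\Phi^\circ(t^2)|=pU(\operatorname{Re}t/p)+o(p). \tag{13}$$
To see this, split each factor $t^2-y^2$ as $(t-y)(t+y)$ and divide each linear factor by $p$. Numerator and denominator have equal degree, so this scaling and the omitted factor account for only $O(\log p)$.

By Lemma 2, the points $\pm\omega_l,\pm t_j$ are uniformly separated, have modulus $O(p)$, and lie in a horizontal strip of bounded width. The $i$-th nearest of the other points to $t$ is thus at a distance at least a constant times $i$. For fixed small $h>0$, any $O(hp)$ of these points $y\ne t$ consequently satisfy
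$$\sum_y\big|\log(|t-y|/p)\big|=O\big(ph\log(1/h)\big). \tag{14}$$
At this cost we may replace $\log|\cdot|$ by the Lipschitz function $\log\max(|\cdot|,h)$. The points $\pm t_j/p$ have limiting density $2$ on $[-1,1]$. Weak convergence, followed by $h\to0$, now proves (13).

*Step 3: the lower bound.* Let $A_{\mathcal I}$ be the square submatrix with rows in $\mathcal I$. For $l\in\mathcal I$, the function
$$\frac{\Phi(\mu)}{(\mu-\omega_l^2)\,\Phi^\circ(\omega_l^2)}$$
equals $1$ at $\omega_l^2$ and vanishes at the other selected nodes and at infinity. Its residues give
$$(A_{\mathcal I}^{-1})_{jl}=\frac{\Phi^\circ(\mu_j)}{(\mu_j-\omega_l^2)\,\Phi^\circ(\omega_l^2)}.$$
By (13) and Lemma 3, every entry has modulus at most
$$e^{p(U(0)-U(s_-))+o(p)}=e^{(a(\xi)+o(1))k}.$$
Since $\sigma_k(A)\ge\|A_{\mathcal I}^{-1}\|^{-1}$, the first assertion follows.

*Step 4: the upper bound.* Fix a small $\delta>0$. Remove from $\mathcal I$ any $m$ indices with $l/p\in[s_--3\delta,s_-]$, and call the remaining set $\mathcal I'$. This is possible because $3\delta p-o(p)$ such indices are available and $m\le2\delta p$. Put
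$$\Psi(\mu)=\frac{\prod_{l\in\mathcal I'}(\mu-\omega_l^2)}{\prod_{j>m}(\mu-\mu_j)},\qquad F_i(\mu)=\frac{\Psi(\mu)}{(\mu-\mu_i)\Psi(\mu_i)}\quad(1\le i\le m).$$
Let column $i$ of $Z\in\mathbb C^{k\times m}$ list the residues of $F_i$ at $\mu_1,\dots,\mu_k$. Since $F_i$ vanishes at infinity, $(AZ)_{li}=F_i(\omega_l^2)$. The first $m$ rows of $Z$ form the identity, so $\sigma_{k-m+1}(A)\le\|AZ\|$.

The rows of $AZ$ with $l\in\mathcal I'$ vanish. For the other rows, $l/p\in[s_--3\delta,s_+]$. Also $0\le\operatorname{Re}t_i/p\le\delta+o(1)$ for $i\le m$. By (14), the estimate (13) holds for $\Psi$ at all these points with an additional error $O(p\delta\log(1/\delta))$. Continuity of $U$ gives
$$|(AZ)_{li}|\le e^{-(a(\xi)-\eta(\delta)-o(1))k},$$
where $\eta(\delta)\to0$ as $\delta\to0$. Choose $\delta$ so that $\eta(\delta)<a(\xi)-b$. ∎

*Proof of Theorem 4.* The formula for $\tau$ and the first assertion of (b) follow from Theorem 1 and Lemma 4. So does (a), because $\|Q\|=O(n^{5/2})$.

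For white noise, take $m=\lfloor\delta k\rfloor$ from Lemma 4. By Lemmas 1 and 2, the $i$-th smallest singular value of $\Gamma$ is at least a constant times $i$. Hence $g_m$ is at least a constant times $n^{3/2}$. On the other hand, $\rho$ is of order $n$, $\|M\|=1$, and $\varepsilon L=O(n^{3/2}e^{-bk})$. Dividing (5) by $16\rho$ proves (11).

Finally, $\|\hat Q\|\le\|Q\|$ implies $\varepsilon\|\hat C-C\|_F\to0$. Since $\|M\|_F=\sqrt n$, the last assertion follows from (11). ∎

**Remarks.**

1. Holding the mass matrix fixed does not help. By (11), the damping matrix must then change by at least $2c\sqrt n/\varepsilon$. Within the range of (b), this bound grows as the measurement improves.
2. The order $k/r$ of the exponent in Theorem 3 is optimal. For fixed $r$, take the direct sum of $r$ rods with different values of $\gamma$, and measure $k/r$ eigenpairs of each. The eigenvalues are distinct, since they solve $\chi=-1/\gamma$. Theorem 1(a) and Lemma 4 give $\tau\ge e^{-(a(\xi)+o(1))k/r}$.
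3. The instability comes from imposing (1) exactly. Replace it by a bound on the norm of the residual, large enough to admit the true model. Convexity then gives $\|\hat Q-Q\|\le\|Q_a-Q\|$. Bai and Ching [2] use quadratic constraints to accommodate noise in tridiagonal models.

## 5. Numerical Values

The table evaluates (10) and reports no experiment. Each complex mode adds $2$ to $k$. The last column is therefore the asymptotic number of decimal digits of accuracy required per measured mode of the rod.

| $\xi=\lim k/n$ | $a(\xi)$ | $e^{a(\xi)}$ | $2a(\xi)/\log10$ |
|---|---|---|---|
| limit $\xi\downarrow0$ | 1.763 | $3+2\sqrt2$ | 1.53 |
| $1/3$ | 1.783 | 5.95 | 1.55 |
| $1/2$ | 1.810 | 6.11 | 1.57 |
| $1$ | 2.079 | $8$ | 1.81 |

One of the largest test sizes of Bai, Chu and Sun is $n=450$, $k=150$. For a rod of that size, the leading factor $e^{-a(1/3)k}$ is about $10^{-116}$. This indicates the scale only, since Theorem 4 is asymptotic and we have not estimated its subexponential factor.

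## References

[1] S. Adhikari and J. Woodhouse, Identification of damping: Part 4, error analysis, *J. Sound Vib.* 251 (2002), 491–504.

[2] Z.-J. Bai and W.-K. Ching, A smoothing Newton's method for the construction of a damped vibrating system from noisy test eigendata, preprint IMR2008-13, University of Hong Kong, 2008.

[3] Z.-J. Bai, D. Chu and D. Sun, A dual optimization approach to inverse quadratic eigenvalue problems with partial eigenstructure, *SIAM J. Sci. Comput.* 29 (2007), 2531–2561. Presented at ICSM2006, Hong Kong.

[4] E. Balmès, New results on the identification of normal modes from experimental complex modes, *Mech. Syst. Signal Process.* 11 (1997).

[5] B. Beckermann and A. Gryson, Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method, *Constr. Approx.* 32 (2010).

[6] B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure, *SIAM J. Matrix Anal. Appl.* 38 (2017); arXiv:1609.09494.

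[7] Y.-F. Cai, Y.-C. Kuo, W.-W. Lin and S.-F. Xu, Solutions to a quadratic inverse eigenvalue problem, *Linear Algebra Appl.* 430 (2009), 1590–1606.

[8] M. T. Chu, Y.-C. Kuo and W.-W. Lin, On inverse quadratic eigenvalue problems with partially prescribed eigenstructure, *SIAM J. Matrix Anal. Appl.* 25 (2004).

[9] S. D. Garvey, J. E. T. Penny and M. I. Friswell, The relationship between the real and imaginary parts of complex modes, *J. Sound Vib.* 212 (1998).

[10] M. Gnazzo and L. Robol, Backward errors for multiple eigenpairs in structured and unstructured nonlinear eigenvalue problems, arXiv:2405.06327.

[11] E. A. Rakhmanov, Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, *Sb. Math.* 187 (1996).
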